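# The smoothed sample complexity of identifying partially observed linear switched systems from a single trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how long a trajectory must be to identify a randomly perturbed Linear Switched System with $n$ states and at least two modes. Suppose that mode $q$ has probability $p_q$ and that the state matrices carry Gaussian perturbations of size $\rho$. For the worst nominal system, accuracy $\varepsilon$ then costs $\Theta(n^{2+2\kappa}/\varepsilon^2)$ samples, where $\sum_q(\rho^2p_q)^{1/\kappa}=1$. A weighted Ho-Kalman algorithm attains this rate with one fixed selection of rows and columns. No feedback design of the experiment improves on the exponent of uniform random switching. With a single mode, even the sum of the poles requires exponentially many samples.

## I. Introduction

This paper studies how much data is needed to identify the *Linear Switched System (LSS)*

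$$
\Sigma\ \begin{cases}\mathbf x(t+1)=A_{\mathbf q(t)}\mathbf x(t)+B_{\mathbf q(t)}\mathbf u(t)+\mathbf w(t)\\ \mathbf y(t)=C\mathbf x(t)+D\mathbf u(t)+\mathbf v(t)\end{cases}\tag{1}
$$

when the dimension $n$ of the state $\mathbf x$ is large. The input $\mathbf u$ and the output $\mathbf y$ are scalar, the mode $\mathbf q(t)$ lies in $Q=\{1,\dots,k\}$, and $\mathbf w,\mathbf v$ are noises. Only $(\mathbf y(t),\mathbf u(t),\mathbf q(t))_{t=0}^N$ is observed.

Rácz, Petreczky and Daróczy [1] proved an $O(1/\sqrt N)$ error bound for the reduced basis Ho-Kalman algorithm, which uses $n$ selected rows and columns of the Hankel matrix. Their bound depends on the smallest singular value of the selected submatrix and on the probabilities of the selected words. Both can be exponentially small in $n$, and the search for a selection described in [1] takes $O(k^n)$ steps. We ask: *is there one selection that works for almost all systems, and how many samples do these systems need?*

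**Contribution.** We answer this in the framework of smoothed analysis [11], in which arbitrary contractive state matrices receive Gaussian perturbations of fixed size $\rho$. For $k\ge2$, let $\kappa>1$ be the solution of

$$\sum_{q\in Q}(\rho^2p_q)^{1/\kappa}=1.\tag{2}$$

We give a fixed selection of $n\,\mathrm{polylog}(n)$ words of length $O(\log n)$. With high probability, its weighted Hankel matrix has $n$-th singular value of order at least $n^{-\kappa}$. The resulting algorithm reaches accuracy $\varepsilon$ from $O(n^{2+2\kappa}/\varepsilon^2)$ samples. When the nominal state matrices are zero, every estimator needs this many.

**Motivation.** Bounds stated in terms of a Hankel singular value do not say whether identification is feasible in high dimension. Our results show that switching changes the answer. The sum of the poles of a mode is exponentially hard to estimate if the system stays in that mode. It is polynomially easy if the system also visits a second unknown mode.

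**Related work: system identification.** Ho-Kalman realization of LSSs is developed in [2], and its reduced basis form is used for identification in [3], [4]. For hidden Markov models, [12] shows that words of logarithmic length generically give full Hankel rank, but leaves the size of the last singular value open. Learning guarantees for such models with random or perturbed observation matrices appear in [13], [14]. They assume sparse transitions, and their bounds are polynomial when the window length is constant. In our problem the alphabet is fixed, so the same few random matrices recur in products of growing length.

**Related work: finite-sample bounds.** Besides [1], the closest results are [5], which treats LSSs using independent trajectories, and [6], which treats bilinear systems using one trajectory. The parameter bounds of [5] depend on Hankel singular values. Those of [6] are exponential in the history length, which is at least $2n$ when the matrices are recovered. For linear time-invariant (LTI) systems, [7] analyzes the Ho-Kalman algorithm, and [8], [9], [10] establish exponential lower bounds in several settings.

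In summary, the new elements are **(1)** a *selection that needs no search*, **(2)** a *sharp bound on its conditioning*, and **(3)** a *matching lower bound* for all estimators. Section II defines the model and the algorithm. Section III states the results, Section IV concludes, and Section V contains the remaining proofs.

## II. Problem setup

**Notation.** $Q^*$ is the set of words over $Q$, $|w|$ is the length of $w$, and $\varnothing$ is the empty word. For $w=w_1\cdots w_\ell$, put $A_w=A_{w_\ell}\cdots A_{w_1}$ and $p_w=\prod_ip_{w_i}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_j$ for the $j$-th largest singular value, and $\Pi_W$ for the orthogonal projection onto $W$.

The positive constants $c,K$ may change from line to line. They depend only on the parameters $(p_q),\rho,\gamma,K_u$ below. Throughout, $n$ exceeds a threshold depending on the same parameters.

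**Preliminaries on switched systems.**

**Assumption II.1.**

a) $\mathbf q(t)$ is i.i.d. with $\mathbb P(\mathbf q(t)=q)=p_q>0$, and $k\ge2$.

b) $\mathbf u(t)$ is i.i.d. with mean zero and variance one, and $\mathbf r(t)=(\mathbf w(t),\mathbf v(t))$ is i.i.d. with mean zero. Both $\mathbf u(t)$ and $\xi^T\mathbf r(t)$, for every unit vector $\xi$, have sub-Gaussian norm at most $K_u$.

c) $B_q,C,D$ are deterministic, with $\|B_1\|=\|C\|=1$, $\|B_q\|\le1$ and $|D|\le1$.

d) $A_q=\bar A_q+\rho G_q$, where $\rho>0$, the entries of $G=(G_q)_{q\in Q}$ are independent $\mathcal N(0,1/n)$, and the $\bar A_q$ are deterministic with $\|\bar A_q\|+3\rho\le\gamma<1$.

e) $\mathbf q,\mathbf u,\mathbf r,G$ are independent, and $\mathbf x(0)=0$.

Parts a), b) and e) describe an experiment like that of [1], with sub-Gaussian signals. Part c) is a normalization. In d) the nominal system need not be minimal, and the perturbation is drawn once and then stays fixed.

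For an $n_1\times n_2$ matrix $X$ with independent $\mathcal N(0,1/n)$ entries, [19] gives

$$\mathbb P\big(\|X\|>\sqrt{n_1/n}+\sqrt{n_2/n}+t\big)\le e^{-nt^2/2}.\tag{3}$$

Call $G$ *stable* if all $\|G_q\|\le3$. This has probability at least $1-ke^{-n/2}$ and implies $\|A_q\|\le\gamma$.

The *Markov parameters* are $M_\varnothing=D$ and $M_{iw}=CA_wB_i$. Since the data determine $\Sigma$ only up to similarity, we measure the error of an $n$-dimensional estimate by

$$\mathbf{Err}=\inf_{T\text{ invertible}}\ \max_{q}\big\{\|T\hat A_qT^{-1}-A_q\|_F,\ \|T\hat B_q-B_q\|,\ \|\hat CT^{-1}-C\|\big\}.$$

**Ho-Kalman algorithm with a fixed selection.** The function $s\mapsto\sum_q(\rho^2p_q)^s$ decreases from $k$ to $\rho^2$ on $[0,1]$, so (2) has a unique solution. Put

$$\pi_w=(\rho^{2|w|}p_w)^{1/\kappa},\qquad \pi_*=\min_q\pi_q,\qquad \mathcal T(x)=\{w\in Q^*:\pi_w\ge1/x\}.$$

Then $(\pi_q)$ is a probability vector, and $\mathcal T(x)$ is the interior of one of its Tunstall trees [15]. Let $\partial\mathcal T(x)=\{wq\notin\mathcal T(x):w\in\mathcal T(x),\ q\in Q\}$. Our selection and its weights are

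$$\alpha=\mathcal T\big(n(\log n)^{8\log(1/\pi_*)}\big),\qquad \omega_w=\min\{1,n\pi_w\},\qquad a_w=\omega_w\sqrt{p_w}.$$

The factor $\sqrt{p_w}$ is also used in [5]. The taper $\omega_w$ removes all logarithms from the sample complexity.

**Lemma II.1.** For $x\ge1$, the set $\mathcal T(x)$ is closed under prefixes, suffixes and reversal, and its words have length at most $K\log x$. Moreover,

$$\sum_{w\in\partial\mathcal T(x)}\pi_w=1,\qquad \frac xk<|\mathcal T(x)|\le\frac x{\pi_*},\qquad \sum_{w\in Q^*}\omega_w^2\le\frac{5n}{\pi_*}.$$

The proof is in Appendix A.

Let $R$ have columns $a_vA_vB_1$ and let $O$ have rows $a_sCA_s$, for $v,s\in\alpha$. The matrices $H=OR$, $H_q=OA_qR$, $f_q=OB_q$ and $g=CR$ have entries

$$H_{s,v}=a_sa_vM_{1vs},\quad (H_q)_{s,v}=a_sa_vM_{1vqs},\quad (f_q)_s=a_sM_{qs},\quad g_v=a_vM_{1v}.$$

**Empirical Markov parameters** are those of [1]:

$$\hat M_w=\frac1{(N-|w|)p_w}\sum_{t=|w|+1}^N\mathbf y(t)\,\mathbf u(t-|w|)\,\mathbf 1\{\mathbf q(t-|w|)\cdots\mathbf q(t-1)=w\}.$$

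**Empirical Hankel matrices** $\hat H,\hat H_q,\hat f_q,\hat g$ use $\hat M_w$ in place of $M_w$.

**Estimates of the system matrices.** Let $\hat U,\hat V$ contain the $n$ leading left and right singular vectors of $\hat H$. Set

$$\hat A_q=(\hat U^T\hat H\hat V)^{-1}\hat U^T\hat H_q\hat V,\qquad \hat B_q=(\hat U^T\hat H\hat V)^{-1}\hat U^T\hat f_q,\qquad \hat C=\hat g\hat V,\tag{4}$$

and $\hat D=\hat M_\varnothing$. The algorithm reads the data once and stores $n^2\,\mathrm{polylog}(n)$ numbers.

## III. Main result

We begin with the error of one Markov parameter.

**Lemma III.1.** Fix a stable $G$. If $h\ge2$ and $Np_w\ge h(|w|+1)^2$, then

$$\|\hat M_w-M_w\|_{L^h}\le K\sqrt{h/(Np_w)}.$$

*Proof.* Put $\ell=|w|$. Let $I$ be the set of times at which the indicator in $\hat M_w$ equals one, and let $N_w=|I|$.

Condition on $\mathbf q$ and stack the signals over time. Then $\mathbf y=\Gamma\mathbf u+\Gamma'\mathbf r$, and summing over block diagonals gives $\|\Gamma\|,\|\Gamma'\|\le1+(1-\gamma)^{-1}$. Let $S$ be the matrix with ones at the positions $(t-\ell,t)$, $t\in I$, and zeros elsewhere. Then $\|S\|\le1$, $\|S\|_F^2=N_w$, and

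$$Y:=(N-\ell)p_w\hat M_w=\mathbf u^TS\Gamma\mathbf u+\mathbf u^TS\Gamma'\mathbf r,\qquad \operatorname{tr}(S\Gamma)=N_wM_w.$$

The Hanson-Wright inequality [18] states that $\|\mathbf u^TX\mathbf u-\operatorname{tr}X\|_{L^h}\le K(\sqrt h\|X\|_F+h\|X\|)$. We apply it to the first term. Given $\mathbf u$, the second term is sub-Gaussian with norm at most $K\|S^T\mathbf u\|$, and $\|S^T\mathbf u\|$ has $L^h$ norm at most $K\sqrt{N_w+h}$. Hence, conditionally on $\mathbf q$,

$$\|Y-N_wM_w\|_{L^h}\le K\sqrt{h(N_w+h)}.$$

For $\ell=0$ the count $N_w$ is deterministic. Otherwise, splitting $t$ modulo $\ell$ writes $N_w$ as a sum of $\ell$ binomial variables. Bernstein's inequality gives

$$\|N_w-(N-\ell)p_w\|_{L^h}\le K\ell\sqrt{hNp_w}\le KNp_w.$$

Since $\ell|M_w|\le\ell\gamma^{\ell-1}\le K$, the two displays give $\|Y-(N-\ell)p_wM_w\|_{L^h}\le K\sqrt{hNp_w}$. Finally, $N\ge2\ell$. ∎

The second lemma is a perturbation bound of the usual kind, compare [1], [7].

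**Lemma III.2.** Let $G$ be stable and let $\sigma_n(O)^2,\sigma_n(R)^2\ge\lambda$, where $0<\lambda\le1$. If $\hat H-H$, $\hat H_q-H_q$, $\hat f_q-f_q$ and $\hat g-g$ all have Frobenius norm at most $\zeta\le\lambda/4$, then (4) is well defined and $\mathbf{Err}\le8\zeta/\lambda$.

The third lemma is the central step.

**Lemma III.3.** With probability at least $1-e^{-c\sqrt n}$, $G$ is stable and

$$\sigma_n(O)^2\ge cn^{-\kappa},\qquad \sigma_n(R)^2\ge cn^{-\kappa}.$$

In particular, $\sigma_n(H)\ge cn^{-\kappa}$.

Both proofs are in Section V. The second one first bounds the volume spanned by a fixed fraction of the first $n$ columns of $R$. This yields a subspace that is easy to reach. Two perturbed modes then expand that subspace to all of $\mathbb R^n$.

**Theorem III.4 (Main result).** Let Assumption II.1 hold and let $0<\varepsilon\le1$.

a) With probability at least $1-e^{-c\sqrt n}$ over $G$, the following holds for all $\delta\in(0,1)$. If

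$$N\ge K\,n^{2+2\kappa}\varepsilon^{-2}\log(e/\delta),$$

then the estimate (4) satisfies $\mathbb P(\mathbf{Err}\le\varepsilon\mid G)\ge1-\delta$.

b) Let $\bar A_q=0$, $\mathbf w=0$ and $\mathbf v(t)\sim\mathcal N(0,1)$. Every estimator, even one that knows $B_q,C,D$, satisfies

$$\mathbb P(\mathbf{Err}\le\varepsilon)\le K\frac{N\varepsilon^2}{n^{2+2\kappa}}+\frac K{n^2},$$

where the probability is over $G$ and the data.

c) In b), let $(\mathbf u(t),\mathbf q(t))$ instead be chosen by any randomized rule based on past data, with $\mathbb E[\mathbf u(t)^2\mid G]\le1$. Put $\kappa_0=1+2\log_k(1/\rho)$, the value of $\kappa$ for uniform switching. Every estimator satisfies

$$\mathbb P(\mathbf{Err}\le\varepsilon)\le K\frac{N\varepsilon^2\log n}{n^{2+2\kappa_0}}+\frac K{n^2}.$$

*Proof of a).* Fix $G$ in the event of Lemma III.3. Put $\lambda=cn^{-\kappa}$ and $h=2\log(e/\delta)$. Since $p_v\ge\pi_v^\kappa$, each word used in (4) has probability at least $n^{-2\kappa}(\log n)^{-K}$, and its length is at most $K\log n$. Thus Lemma III.1 applies to all these words.

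It follows that entry $(s,v)$ of $\hat H-H$ or $\hat H_q-H_q$ has $L^h$ norm at most $K\omega_s\omega_v\sqrt{h/N}$. The entries of $\hat f_q-f_q$ and $\hat g-g$ obey the same bound with one factor $\omega$. Let $\zeta^2$ be the sum of the squares of all these entries. Minkowski's inequality and Lemma II.1 give

$$\|\zeta^2\|_{L^{h/2}}\le\frac{Kh}N\Big(\sum_w\omega_w^2\Big)^2\le\frac{Khn^2}N.$$

By Markov's inequality, $\zeta\le Kn\sqrt{h/N}\le\varepsilon\lambda/8$ with probability at least $1-e^{-h}\ge1-\delta$. Lemma III.2 completes the proof. ∎

Parts b) and c) are proved in Section V. The next statement, proved in Appendix B, shows that $k\ge2$ is essential. It is a smoothed counterpart of the LTI lower bounds in [8], [9], [10].

**Proposition III.5.** Let $k=1$ and let Assumption II.1 b)–e) hold, with $\mathbf w=0$ and $\mathbf v(t)\sim\mathcal N(0,1)$. For every admissible $\bar A_1$ and every estimator $\hat\tau$,

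$$\mathbb P\big(|\hat\tau-\operatorname{tr}A_1|\le\rho/4\big)\le\tfrac13+K\sqrt{N\gamma^n}.$$

**Discussion.** At constant confidence, parts a) and b) match up to a constant factor. The factor $n^2$ counts the parameters. The factor $n^{2\kappa}$ is the cost of reaching a typical state direction and then observing another.

Since $|\operatorname{tr}\hat A_1-\operatorname{tr}A_1|\le\sqrt n\,\mathbf{Err}$, part a) estimates $\operatorname{tr}A_1$ to within $\rho/4$ from $O(n^{3+2\kappa})$ samples. Without switching, $\Omega(\gamma^{-n})$ samples are needed. Because identical modes reproduce the LTI case, no polynomial bound can hold for all minimal LSSs.

Concavity gives $\sum_qp_q^{1/\kappa}\le k^{1-1/\kappa}$, hence $\kappa\ge\kappa_0$. By part c), a white input with uniform switching is optimal among all feedback experiments, up to a factor of order $\log n$. In that case $\pi_q=1/k$, so the algorithm does not need to know $\rho$, and the sample complexity is of order

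$$n^{4+4\log_k(1/\rho)}\,\varepsilon^{-2}.$$

More modes therefore lower the exponent. For $\rho=1/4$ it is $12$ with two modes and $6$ with sixteen. The exponent diverges as $\rho\to0$, so no bound is polynomial in both $n$ and $1/\rho$.

The lower bounds concern the nominal matrices $\bar A_q=0$, and other nominal systems may be easier. We have not optimized the constants or the threshold on $n$.

**Comparison with related results.** The bound of [1] holds for each minimal system that satisfies its stability condition, in the basis defined by a suitable selection. Ours holds for most perturbations of each nominal system, in the coordinates of the true system, and it contains no unknown singular value. Lemma III.1 also improves the factor $p_w^{-1}$ of [1] to $p_w^{-1/2}$, and it needs the contraction rate $\gamma$ rather than $\gamma/k$.

Lemma III.3 also applies to the square selections of [1]. Choose $n$ columns of $R$ with maximal absolute determinant. By Cramer's rule, their smallest singular value is at least $\sigma_n(R)/\sqrt{n|\alpha|}$. Do the same for $O$, and remove the weights $a_w\le1$. This gives an $n\times n$ Hankel submatrix with words of length $O(\log n)$ and smallest singular value at least $n^{-\kappa-2-o(1)}$.

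## IV. Conclusions and future work

A fixed, tapered selection makes the Ho-Kalman algorithm optimal in sample complexity for smoothed LSSs, and equation (2) gives the exponent. It remains open to find the exponent at each individual nominal system, and to treat Markovian switching and perturbations that preserve sparsity.

## V. Remaining proofs

**Proof of Lemma III.2.** The rank-$n$ truncation of $\hat H$ is within $2\zeta$ of $H$, so $\|(I-\hat U\hat U^T)H\|\le2\zeta$. Also $\sigma_n(H)\ge\lambda$, and $H$ and $O$ have the same range. Every unit vector $z$ in that range therefore satisfies $\|(I-\hat U\hat U^T)z\|\le2\zeta/\lambda\le1/2$.

Hence $O'=\hat U^TO$ has $\sigma_n(O')^2\ge\lambda/2$, and the same holds for $T=R\hat V$. We can thus write

$$\hat U^T\hat H\hat V=O'(I+E)T,\qquad \hat U^T\hat H_q\hat V=O'(A_q+E_q)T,$$

$$\hat U^T\hat f_q=O'(B_q+e_q),\qquad \hat g\hat V=(C+e_0)T,$$

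where $E,E_q,e_q,e_0$ have Frobenius norm at most $2\zeta/\lambda\le1/2$. Then

$$T\hat A_qT^{-1}-A_q=(I+E)^{-1}(E_q-EA_q),\qquad T\hat B_q-B_q=(I+E)^{-1}(e_q-EB_q),$$

and $\hat CT^{-1}-C=e_0$. Each has Frobenius norm at most $8\zeta/\lambda$. ∎

**Tools.** We use four known facts.

**(F1)** For $0<\eta\le1$, the $i$-dimensional subspaces of $\mathbb R^d$ have an $\eta$-net of size at most $(K/\eta)^{i(d-i)}$ in the metric $\|\Pi_W-\Pi_{W'}\|$ [20].

**(F2)** A ball of radius $r\sqrt d$ in $\mathbb R^d$ has volume at most $(\sqrt{2\pi e}\,r)^d$. Hence its standard Gaussian measure is at most $(\sqrt e\,r)^d$.

**(F3)** A *query* reveals $G_qx$ or $G_q^Tx$, where $q$ and $x$ may depend on earlier answers. After a bounded number of queries, let $\mathcal L$ be the space of matrix tuples on which all the queries vanish. Given the answers, the projection of $G$ onto $\mathcal L^\perp$ is known, and its projection onto $\mathcal L$ is centered Gaussian with covariance $n^{-1}I_{\mathcal L}$. This follows by induction from the independence of orthogonal Gaussian components.

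**(F4)** Let a real algebraic set in $\mathbb R^{d_1}$ have dimension $d_2$ and be defined by polynomials of degree at most two. Then $s$ polynomials of degree at most two realize at most $2\cdot3^{d_1-1}\sum_{j\le d_2}\binom sj4^j$ sign patterns on it [21].

**Proof of Lemma III.3.** We first prove two auxiliary lemmas.

**Lemma V.1.** Let $X$ be an $n_1\times n_2$ matrix with independent Gaussian entries of variance $\rho^2/n$ and arbitrary means. Let $0\le d<n_1$ and $l=n_1-d$, and suppose $\max\{l,n_2\}\ge n/10$. For $0<\eta\le1$,

$$\mathbb P\big(\|X\|\le2,\ \sigma_{d+1}(X)\le\eta\big)\le(K/\eta)^{ld}(K\eta)^{ln_2}.$$

*Proof.* On this event, some $l$-dimensional subspace $U$ satisfies $\|\Pi_UX\|\le\eta$. Some point $U'$ of the net in (F1) then satisfies $\|\Pi_{U'}X\|\le3\eta$, so $\|\Pi_{U'}X\|_F\le3\eta\sqrt{\min\{l,n_2\}}$. For fixed $U'$, apply (F2) in dimension $ln_2$ with

$$r=\frac{3\eta}{\rho}\sqrt{\frac n{\max\{l,n_2\}}}\le\frac{10\eta}\rho.$$

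A union bound over the net finishes the proof. ∎

For a subspace $W\subset\mathbb R^n$, define

$$X_W:W\times W\to W^\perp,\qquad X_W(y_1,y_2)=\Pi_{W^\perp}(A_1y_1+A_2y_2).$$

Part a) of the next lemma is a quantitative form of dimension expansion [16]. Its proof adapts the union bound over subspaces used for finite fields, as in [17, Appendix C].

**Lemma V.2.** There is a constant $\eta\in(0,1/4]$ with the following properties.

a) Outside an event of probability $ne^{-n}$, if $G$ is stable, then $\sigma_{\lfloor i/6\rfloor+1}(X_W)\ge\eta$ for every $W$ of dimension $1\le i\le0.7n$.

b) In Lemma V.1, if $n_1\le0.19n$ and $n_2\ge0.2n$, then $\mathbb P(\|X\|\le2,\ \sigma_{n_1}(X)\le\eta)\le e^{-n}$.

*Proof.* Fix $i$, and put $d=\lfloor i/6\rfloor$ and $l=n-i-d\ge11n/60$. The nonzero singular values of $X_W$ are those of $(I-\Pi_W)[A_1\Pi_W,\ A_2\Pi_W]$. For stable $G$, this matrix has norm at most $2$ and is $3$-Lipschitz in $\Pi_W$.

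A violation of a) thus gives a point $W'$ of an $\eta$-net with $\sigma_{d+1}(X_{W'})\le4\eta$. For fixed $W'$, Lemma V.1 applies with $n_1=n-i$ and $n_2=2i$. The probability of a violation is therefore at most

$$(K/\eta)^{i(n-i)+ld}(K\eta)^{2il}.$$

Since $d\le7l/11$ and $d\le i/6$, we have $i(n-i)+ld=il+id+ld\le1.81\,il$. The probability is thus at most $(K\eta^{0.19})^{il}$, which is at most $e^{-n}$ for small $\eta$ because $il\ge n/6$. Summing over $i$ proves a).

For b), Lemma V.1 with $l=1$ gives $(K/\eta)^{0.19n}(K\eta)^{0.2n}\le e^{-n}$ for small $\eta$. ∎

We now bound $\sigma_n(R)$. Put

$$\mathcal T_j=\mathcal T(\pi_*^{1-j}n/100),\qquad P_j=\sum_{w\in\mathcal T_j}a_w^2A_wB_1B_1^TA_w^T,\qquad m=|\mathcal T_0|.$$

By Lemma II.1, $cn\le m\le n/100$. On $\mathcal T_0$ we have $\pi_w\ge1/n$ and $a_w^2=p_w$.

**Step 1: A volume bound.** Order words by decreasing $\pi_w$, breaking ties by length and then lexicographically. Appending a common letter preserves this order, and $\mathcal T_0=\{w^1,\dots,w^m\}$ is an initial segment. Put

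$$x_j=A_{w^j}B_1,\qquad V_j=\operatorname{span}(x_1,\dots,x_j),\qquad h_j=\operatorname{dist}(x_j,V_{j-1}),$$

and let $e_j$ be the Gram-Schmidt unit vectors. Thus $h_1=1$.

For $j\ge2$, write $w^j=w^iq$ and query $G_qe_i$. For each $i'<i$ the word $w^{i'}q$ precedes $w^j$. Hence $A_q$ is already known on $V_{i-1}$ and maps it into $V_{j-1}$. The query therefore determines $x_j$, and

$$h_j=h_i\vartheta_j,\qquad \vartheta_j=\operatorname{dist}(A_qe_i,V_{j-1}).$$

Earlier queries to $G_q$ used vectors orthogonal to $e_i$, so $G_qe_i$ is conditionally $\mathcal N(0,I/n)$. Shifting an isotropic Gaussian vector stochastically increases its norm. Thus $n\vartheta_j^2/\rho^2$ stochastically dominates $\chi^2_{n-j+1}$, and in particular $h_j>0$ almost surely. By the bound $\mathbb P(\chi^2_d\le d-t)\le e^{-t^2/(4d)}$, with probability at least $1-ne^{-\sqrt n/4}$,

$$\vartheta_j^2\ge\rho^2(1-j/n-n^{-1/4}),\qquad 2\le j\le m.\tag{5}$$

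Now $h_j$ is the product of the $\vartheta_l$ over the nonempty prefixes $w^l$ of $w^j$. There are at most $K\log n$ such prefixes, and each satisfies

$$l\le|\mathcal T(1/\pi_{w^l})|\le\frac1{\pi_*\pi_{w^l}}\le\frac n{100}\big(\max_q\pi_q\big)^{|w^j|-|w^l|}.$$

The numbers $l/n+n^{-1/4}$ are therefore at most $1/2$ and have bounded sum along the prefixes. Hence (5) gives $p_{w^j}h_j^2\ge c\,p_{w^j}\rho^{2|w^j|}\ge cn^{-\kappa}$. The nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ of $P_0$ then satisfy

$$\prod_{j\le m}\lambda_j=\prod_{j\le m}p_{w^j}h_j^2\ge(cn^{-\kappa})^m.\tag{6}$$

**Step 2: A starting subspace.** Put $p_*=\min_qp_q$, $c_1=p_*\pi_*^2\eta^2/18$ and $\beta=7\log(1/c_1)$. Let the index $r$ attain

$$\Lambda=\max_{m/\log n\le j\le m}n^\kappa\lambda_j(j/n)^\beta.$$

Suppose that $G$ is stable and (6) holds. Then $\lambda_1\le(1-\gamma^2)^{-1}$, so the indices $j<m/\log n$ contribute at most $(Kn^\kappa)^{m/\log n}\le K^m$ to $\prod_jn^\kappa\lambda_j$. The other $m'\in[m/2,m]$ indices contribute at most

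$$\Lambda^{m'}(n^m/m!)^\beta\le\Lambda^{m'}K^m.$$

So (6) forces $\Lambda\ge c$. Let $W_0\subset V_m$ be spanned by the $r$ leading eigenvectors of $P_0$. Then $P_0\succeq\lambda_r\Pi_{W_0}$.

**Step 3: Expansion to the whole space.** Given $W_j$ of dimension $i_j$, query $G_1$ and $G_2$ on $W_j$. Form $W_{j+1}$ by adding leading left singular vectors of $X_{W_j}$, with ties resolved by a fixed measurable rule.

With $i_*=\lfloor0.7n\rfloor$, add $\min\{\lfloor i_j/6\rfloor+1,\ i_*-i_j\}$ vectors at each step until $i_J=i_*$. The dimension grows by a factor of at least $7/6$ before the last step, so

$$J\le1+7\log(n/r)\le7\log\log n+K.\tag{7}$$

Then add $\lfloor i_*/6\rfloor+1$ vectors to obtain $W_{J+1}$. On the event of Lemma V.2 a), all singular values used so far are at least $\eta$.

Every vector queried so far lies in $V_m+W_J$, and the answers determine

$$F=W_{J+1}\cap(V_m+W_J)^\perp.$$

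We have $\dim F\ge i_*/6-m\ge n/10$ and $\dim W_{J+1}^\perp\le0.19n$. By (F3), Lemma V.2 b) applies conditionally to the restriction of $X_{W_{J+1}}$ to $F\times F$. For stable $G$, outside an event of probability $e^{-n}$, the map $X_{W_{J+1}}$ thus has $\dim W_{J+1}^\perp$ singular values of size at least $\eta$. One more step gives $W_{J+2}=\mathbb R^n$.

**Step 4: The cost of each step.** If $w\in\mathcal T_j$, then $wq\in\mathcal T_{j+1}$ and $a_{wq}^2\ge p_*\pi_*^2a_w^2$. Together with $P_{j+1}\succeq P_j$, this gives

$$P_{j+1}\succeq\tfrac12p_*\pi_*^2\,(P_j+A_1P_jA_1^T+A_2P_jA_2^T).\tag{8}$$

Let $z\in W_{j+1}$. By construction, $\Pi_{W_j^\perp}z=X_{W_j}(y_1,y_2)$ for a pair of norm at most $\|z\|/\eta$. Hence $z=y_0+A_1y_1+A_2y_2$ with $y_0,y_1,y_2\in W_j$ and $\|(y_0,y_1,y_2)\|\le3\|z\|/\eta$. It follows that

$$\Pi_{W_j}+A_1\Pi_{W_j}A_1^T+A_2\Pi_{W_j}A_2^T\succeq(\eta^2/9)\,\Pi_{W_{j+1}}.$$

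By (8) and induction, $P_j\succeq c_1^j\lambda_r\Pi_{W_j}$. By (7), $\mathcal T_{J+2}\subset\alpha$, and

$$RR^T\succeq c_1^{J+2}\lambda_rI\succeq c_1^3(r/n)^\beta\lambda_rI=c_1^3\Lambda n^{-\kappa}I.$$

This proves the bound for $R$. The bound for $O$ follows by applying it to $(A_q^T,C^T)$, because the selection and the weights are invariant under reversal. The exceptional probabilities sum to at most $e^{-c\sqrt n}$. ∎

**Proof of Theorem III.4 b) and c).** The error is minimized over all similarities, including badly conditioned ones. We first show that a whole similarity class has a small neighborhood. Distances between tuples are taken in the Frobenius norm.

**Lemma V.3.** There is an absolute constant $c_0>0$ with the following property. Let $Y=Y_0+\tau\xi$, where $Y_0\in(\mathbb R^{n\times n})^k$ is fixed, $\tau>0$, and $\xi$ is standard Gaussian on a subspace of dimension at least $1.6n^2$. For any fixed tuple $(\hat A_q)$, the set $\mathcal O=\{(T\hat A_qT^{-1})_q:T\text{ invertible}\}$ satisfies

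$$\mathbb P\big(\operatorname{dist}(Y,\mathcal O)\le c_0\tau n\big)\le e^{-n^2}.$$

*Proof.* Subtract $Y_0$, divide by $\tau$, and keep $d=\lceil1.6n^2\rceil$ orthonormal coordinates of the subspace. Then apply the standard normal distribution function to each coordinate. The resulting map is $1/\tau$-Lipschitz and sends $Y$ to a uniform point of $[0,1]^d$.

Cut each axis into $b$ equal intervals. Parametrize $\mathcal O$ by $(T\hat A_qT')_q$, where $(T,T')$ ranges over the $n^2$-dimensional algebraic set $\{TT'=I\}\subset\mathbb R^{2n^2}$. The cell containing the image of such a point is determined by the signs of $d(b-1)\le2n^2b$ polynomials of degree at most two. By (F4), the image of $\mathcal O$ lies in at most

$$9^{n^2}4^{n^2}(2eb)^{n^2}\le(200b)^{n^2}$$

cells. Each cell has diameter $\sqrt d/b\ge n/b$. The closed $n/b$-neighborhood of the image is therefore covered by that many balls of radius $2\sqrt d/b$. By (F2), for $b\ge9$ its volume is at most $(200b)^{n^2}(9/b)^{1.6n^2}$. This is at most $e^{-n^2}$ for a large absolute $b$. Take $c_0=1/b$. ∎

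From now on, $A_q=\rho G_q$.

**Step 1: Norms of products.** Put $L=\lfloor\log^2n\rfloor$. Call $G$ *regular* if

$$\|A_vB_i\|\le2\rho^{|v|},\qquad \|CA_v\|\le2\rho^{|v|}\qquad(i\in Q,\ |v|\le L).$$

Fix $i$ and a word $v$ of length $\ell\le L$, and put $x_j=A_{v_1\cdots v_j}B_i$. Successively choose orthonormal $e_0,\dots,e_{\ell-1}$ with $x_j\in\operatorname{span}(e_0,\dots,e_j)$, querying $G_qe_j$ for all $q$. By (F3), the answers are independent $\mathcal N(0,I/n)$ vectors.

By (3), with probability at least $1-ke^{-\sqrt n/2}$, every $G_q$ has norm at most $1+2n^{-1/4}$ on the span of the $e_j$. Then $\|x_\ell\|\le\rho^\ell(1+2n^{-1/4})^L\le2\rho^\ell$. The same argument applies to $CA_v$. A union bound shows that $G$ is regular with probability at least $1-e^{-c\sqrt n}$.

**Step 2: A path of systems with the same law.** Let $\mathcal T$ be closed under prefixes and suffixes, with $|\mathcal T|\le n/(10k)$. Put

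$$V=\operatorname{span}\{A_vB_i:v\in\mathcal T,\ i\in Q\},\qquad U=\operatorname{span}\{(CA_s)^T:s\in\mathcal T\}.$$

Query every $G_q$ on the generators of $V$, and every $G_q^T$ on those of $U$, in order of word length. The space in (F3) is

$$\mathcal L=\{X:X_q=\Pi_{U^\perp}X_q\Pi_{V^\perp}\text{ for all }q\},\qquad \dim\mathcal L\ge k(0.9n)^2\ge1.6n^2.$$

Let $X=\Pi_{\mathcal L}G$, and let $Z$ be an independent copy of $X$ given the answers. Following the Maurey-Pisier rotation argument [22], define

$$G^\theta=(G-X)+X\cos\theta+Z\sin\theta.$$

A superscript $\theta$ refers to the system built from $G^\theta$, and a dot denotes $d/d\theta$. Each $G^\theta$ has the law of $G$. Given the answers and $G^\theta$, the derivative $\dot G^\theta$ is centered Gaussian with covariance $n^{-1}I_{\mathcal L}$. By induction on length, $A_v^\theta B_i$ and $CA_v^\theta$ do not depend on $\theta$ for $v\in\mathcal T$.

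Choose $\phi\in(0,0.1]$ with $\sin\phi=\sqrt k\,\varepsilon/(c_0\rho\sqrt n)$. Let $\Omega_0$ be the event that all $\|G_q\|,\|Z_q\|\le2.5$. Since $\|X_q\|\le\|G_q\|$ and $Z$ has the law of $X$, (3) gives $\mathbb P(\Omega_0^c)\le2ke^{-n/8}$. On $\Omega_0$ we have $\|G^\theta_q\|\le2.5(1+2\phi)\le3$, so $G^\theta$ is stable for all $\theta\in[0,\phi]$.

**Step 3: Divergence between the endpoints.** Put $\Delta_w=M_w^\phi-M_w^0=\int_0^\phi\dot M_w^\theta\,d\theta$. We have

$$\dot M^\theta_{iw}=\rho\sum_{w=vqs}CA_s^\theta\,\dot G_q^\theta\,A_v^\theta B_i.$$

Terms with $v\in\mathcal T$ or $s\in\mathcal T$ vanish. Let $\nu_w$ count the other terms. Given the answers and $G^\theta$, the sum is centered Gaussian. Each of its terms has standard deviation at most $\rho n^{-1/2}\|CA_s^\theta\|\|A_v^\theta B_i\|$. If $G^\theta$ is stable, the standard deviation of the sum is therefore at most

$$4n^{-1/2}\nu_w\rho^{|w|}+\xi_{|w|},\qquad \xi_\ell=\ell\gamma^\ell\,\mathbf 1\{\ell>L\text{ or }G^\theta\text{ is not regular}\}.\tag{9}$$

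By Step 1, $\sum_\ell\sqrt{\ell+1}\,\|\xi_\ell\|_{L^2}$ decays faster than every power of $n$, uniformly in $\theta$. It is absorbed into the constants below.

Given $(G,Z)$, let $\mathcal D$ be the Kullback-Leibler divergence of the law of the data under $\Sigma^\phi$ from its law under $\Sigma^0$. The output noise is standard Gaussian, so the chain rule gives

$$\mathcal D=\frac12\sum_{t=1}^N\mathbb E_{\Sigma^\phi}\Big(\sum_{j=1}^t\Delta_{\mathbf q(t-j)\cdots\mathbf q(t-1)}\,\mathbf u(t-j)\Big)^2.\tag{10}$$

*For b),* take $\mathcal T=\mathcal T(x)$ with $x=\pi_*n/(10k)$. If $\nu_w\ge1$, then $w=v_0zs_0$, where $v_0$ is the shortest prefix of $w$ outside $\mathcal T$, $s_0$ is the shortest such suffix, and $|z|=\nu_w$. Both $v_0$ and the reversal of $s_0$ lie in $\partial\mathcal T(x)$, where $\pi_v<1/x$. By Lemma II.1,

$$\sum_w\nu_w^2p_w\rho^{2|w|}\le\Big(\sum_{v\in\partial\mathcal T(x)}\pi_v^\kappa\Big)^2\sum_{j\ge1}j^2\rho^{2j}\le Kn^{2-2\kappa}.$$

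The input is white, so (10) gives $\mathcal D\le\frac N2\sum_wp_w\Delta_w^2$. By Cauchy-Schwarz in $\theta$ and (9),

$$\mathbb E[\mathbf 1_{\Omega_0}\mathcal D]\le KN\phi^2n^{1-2\kappa}\le KN\varepsilon^2n^{-2\kappa}.\tag{11}$$

*For c),* take $\mathcal T=\{w:|w|<L_0\}$ with $L_0=\lfloor\log_k(n/(10k))\rfloor$. Then $\nu_w=\max\{|w|-2L_0,0\}$ and $\rho^{2L_0}\le Kn^{1-\kappa_0}$. Minkowski's inequality in (10) gives

$$\mathcal D\le\frac N2\Big(\sum_{\ell\ge0}\ \max_{i,\,|w|=\ell}|\Delta_{iw}|\Big)^2.$$

The largest absolute value among $k^{\ell+1}$ centered Gaussian variables has $L^2$ norm at most $K\sqrt{\ell+1}$ times their largest standard deviation. By (9), the sum above, restricted to $\Omega_0$, has $L^2$ norm at most $K\phi\,n^{1/2-\kappa_0}\sqrt{\log n}$. Thus

$$\mathbb E[\mathbf 1_{\Omega_0}\mathcal D]\le KN\varepsilon^2n^{-2\kappa_0}\log n.\tag{12}$$

**Step 4: Change of measure.** For $\theta\in\{0,\phi\}$, define $\mathbb P_\theta$ by drawing $(G,Z)$ conditionally on $\Omega_0$ and running the estimator on data from $\Sigma^\theta$. Under both laws, let $\mathcal A$ be the event that the estimate has error at most $\varepsilon$ *with respect to $\Sigma^\phi$*.

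Before conditioning on $\Omega_0$, data from $\Sigma^0$ are independent of $Z$ given $G$. Given $G$ and the estimate, the tuple $(A_q^\phi)$ therefore has the form in Lemma V.3, with

$$\tau=\rho\sin\phi/\sqrt n,\qquad c_0\tau n=\sqrt k\,\varepsilon.$$

On $\mathcal A$, its distance to the similarity class of the estimate is at most $\sqrt k\,\varepsilon$. Hence $\mathbb P_0(\mathcal A)\le e^{-n^2}/\mathbb P(\Omega_0)\le2e^{-n^2}$. The data processing inequality gives

$$\mathbb P_\phi(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P_\phi\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(\mathcal A))}\le\frac{K\big(\mathbb E[\mathbf 1_{\Omega_0}\mathcal D]+1\big)}{n^2}.$$

Since $G^\phi$ has the law of $G$, the success probability of the estimator is at most $\mathbb P_\phi(\mathcal A)+\mathbb P(\Omega_0^c)$. Now (11) proves b), and (12) proves c). ∎

## References

[1] D. Rácz, M. Petreczky, B. Daróczy. A finite-sample bound for identifying partially observed linear switched systems from a single trajectory. arXiv:2503.13766.

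[2] M. Petreczky, J. H. van Schuppen. Partial-realization theory and algorithms for linear switched systems: A formal power series approach. arXiv:1010.5160.

[3] P. B. Cox, R. Tóth, M. Petreczky. Towards efficient maximum likelihood estimation of LPV-SS models. *Automatica* 97, 2018.

[4] E. Rouphael, M. Mejari, M. Petreczky, L. Belkoura. Minimal covariance realization and system identification algorithm for a class of stochastic linear switched systems with i.i.d. switching. arXiv:2403.14259.

[5] T. Sarkar, A. Rakhlin, M. Dahleh. Data driven estimation of stochastic switched linear systems of unknown order. arXiv:1909.04617.

[6] Y. Sattar, Y. Jedra, M. Fazel, S. Dean. Finite sample identification of partially observed bilinear dynamical systems. arXiv:2501.07652.

[7] S. Oymak, N. Ozay. Revisiting Ho-Kalman-based system identification: Robustness and finite-sample analysis. *IEEE Trans. Automat. Control* 67, 2022.

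[8] A. Tsiamis, G. J. Pappas. Linear systems can be hard to learn. arXiv:2104.01120.

[9] S. Sun, J. Li, Y. Mo. Finite sample performance analysis of MIMO systems identification. arXiv:2310.11790.

[10] J. Li, Y. Lu, Y. Mo, J. Chen. Identification with orthogonal basis functions: Convergence speed, asymptotic bias, and rate-optimal pole selection. arXiv:2512.21096.

[11] D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

[12] Q. Huang, R. Ge, S. Kakade, M. Dahleh. Minimal realization problems for hidden Markov models. arXiv:1411.3698.

[13] V. Sharan, S. Kakade, P. Liang, G. Valiant. Learning overcomplete HMMs. arXiv:1711.02309.

[14] A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. arXiv:1811.12361.

[15] B. P. Tunstall. *Synthesis of noiseless compression codes.* PhD thesis, Georgia Institute of Technology, 1967.

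[16] A. Lubotzky, E. Zelmanov. Dimension expanders. arXiv:0804.0481.

[17] M. A. Forbes, V. Guruswami. Dimension expanders via rank condensers. arXiv:1411.7455.

[18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[19] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 2001.

[20] S. J. Szarek. Metric entropy of homogeneous spaces. *Banach Center Publ.* 43, 1998.

[21] S. Basu, R. Pollack, M.-F. Roy. On the Betti numbers of sign conditions. *Proc. Amer. Math. Soc.* 133, 2005.

[22] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Math.* 1206, 1986.

## Appendix

### A. Proof of Lemma II.1

The closure properties and the length bound follow from $\pi_w=\prod_i\pi_{w_i}$ and $\max_q\pi_q<1$. Every infinite word has exactly one prefix in $\partial\mathcal T(x)$. Drawing its letters independently with law $(\pi_q)$ gives the first identity.

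Each boundary word satisfies $\pi_*/x\le\pi_w<1/x$, so $x<|\partial\mathcal T(x)|\le x/\pi_*$. Since $|\partial\mathcal T(x)|=(k-1)|\mathcal T(x)|+1$, the size bounds follow.

At most $n/\pi_*$ words have $n\pi_w\ge1$. For $j\ge1$, at most $2^jn/\pi_*$ words have $2^{-j}\le n\pi_w<2^{1-j}$. Therefore

$$\sum_w\omega_w^2\le\frac n{\pi_*}\Big(1+\sum_{j\ge1}2^j4^{1-j}\Big)=\frac{5n}{\pi_*}.\qquad∎$$

### B. Proof of Proposition III.5

Drop the mode index and put $m=\lfloor n/2\rfloor$. Query $G$ successively on $B,AB,\dots,A^{m-1}B$, and let $V$ be the span of these vectors. Resample $G$ on $V^\perp$ to obtain a matrix $A'$. By (F3), $A'$ has the law of $A$, and $(A')^jB=A^jB$ for $j\le m$.

Given $A$, the trace of $A'$ is Gaussian with variance $\rho^2\dim V^\perp/n\ge\rho^2/2$. An estimator run on data from $A$ is thus within $\rho/4$ of $\operatorname{tr}A'$ with probability at most $1/(2\sqrt\pi)<0.3$.

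Outside an event of probability $2e^{-n/2}$, both matrices have norm at most $\gamma$. The divergence between the two laws of the data is then at most $2N\sum_{j>m}\gamma^{2j}\le KN\gamma^n$. By Pinsker's inequality, the success probability on data from $A'$ is at most

$$0.3+2e^{-n/2}+K\sqrt{N\gamma^n}\le\tfrac13+K\sqrt{N\gamma^n}.\qquad∎$$
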